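# A Lower Bound on the UPRE Parameter as a Stopping Rule for the Truncated Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renaut, Helmstetter and Vatankhah choose the Tikhonov parameter for a $k$-term singular value decomposition by minimizing the unbiased predictive risk estimator, and increase $k$ until the parameter stabilizes. As a safeguard they impose a lower bound which is essentially the next singular value $\sigma_{k+1}$. We ask what happens when the safeguard is the only stopping test, so that the expansion ends at the first $k$ for which the bound is inactive. The noise coefficients are assumed independent and identically distributed, with mean zero and known finite variance. The singular values are arbitrary.

We prove that this rule converges in mean square, provided that the solution is not orthogonal to the singular subspace from which the search starts. Under an averaged Picard condition it satisfies an oracle inequality for the reconstruction error, with a constant independent of the operator and the dimension. For polynomial or geometric decay and source conditions of order $0<\nu\le1$, this gives the rates that are minimax for Gaussian noise, without a logarithmic factor. The size of the bound is critical. If $\theta\sigma_{k+1}$ is used, the inequality holds uniformly in the noise distribution for $\theta<1$, and for each distribution but not uniformly for $\theta=1$. For every $\theta>1$ there are an operator and a noise distribution for which the mean squared error is infinite.

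**Keywords:** inverse problems, Tikhonov regularization, unbiased predictive risk estimation, early stopping.

## 1. Introduction

We study the recovery of $\mathbf x$ from data $\mathbf b=A\mathbf x+\boldsymbol\eta$, where $A$ is a matrix or a compact operator and $\boldsymbol\eta$ is white noise of known level $\sigma$. Let $1=\sigma_1\ge\sigma_2\ge\dots$ be the $r\le\infty$ nonzero singular values of $A$, with singular vectors $\mathbf u_i$ and $\mathbf v_i$. For $\mathbf x=\sum_i x_i\mathbf v_i$ of finite norm, the data coefficients are
$$s_i=\mathbf u_i^T\mathbf b=\sigma_ix_i+\sigma\xi_i .$$
The truncated singular value decomposition (TSVD) with Tikhonov filtering gives
$$\mathbf x_k(\alpha)=\sum_{i=1}^k\gamma_i(\alpha)\frac{s_i}{\sigma_i}\mathbf v_i,\qquad \gamma_i(\alpha)=\frac{\sigma_i^2}{\sigma_i^2+\alpha^2},\qquad \phi_i=1-\gamma_i .$$
We allow $\alpha=\infty$, for which $\gamma_i=0$. Up to a constant, the unbiased predictive risk estimator (UPRE) [14] is
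$$U_k(\alpha)=\sum_{i=1}^k\phi_i^2(\alpha)s_i^2+2\sigma^2\sum_{i=1}^k\gamma_i(\alpha).$$

Renaut, Helmstetter and Vatankhah [11, Algorithm 1] minimize $U_k$ for increasing $k$. When the index at which noise dominates is unknown, they search the interval $[\sigma_{k+1}/\sqrt{1-\sigma_{k+1}^2},\,1]$. They stop when two tests are passed: the mean relative change in the minimizer is below a tolerance $\delta$, and the minimizer is not at the lower bound. Their theory concerns the stabilization of the parameter, and the second test serves as a safeguard. We ask whether the safeguard is by itself a regularization method. Given lower bounds $a_k$ and an initial index $1\le k_0\le r$, define
$$\alpha_k=\operatorname*{argmin}_{\alpha\in[a_k,\infty]}U_k(\alpha),\qquad T=\min\{k\ge k_0:\alpha_k>a_k\},\qquad \hat{\mathbf x}=\mathbf x_T(\alpha_T).\tag{1}$$
The smallest global minimizer is taken, so uniqueness is not assumed. If $r<\infty$ we put $\sigma_{r+1}=a_r=0$ and stop at $r$ at the latest.

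Several lines of work are relevant. For the UPRE without truncation, Li and Werner [8] proved order optimality of the mean squared reconstruction error for Gaussian noise and polynomial decay. Their assumptions exclude geometric decay, and Lucka et al. [10] observed occasional very large errors in simulations. Among sequential methods, the residual rules of Blanchard, Hoffmann and Reiß [1] and Stankewitz [12] satisfy oracle inequalities for polynomial decay, with remainders that grow with the dimension. For geometric decay the bound in [1] loses a factor exponential in the square root of the dimension.

Among methods which are not sequential, the Lepskii-type rule of [9] attains the optimal adaptive rates for Gaussian noise and Hilbert–Schmidt operators. For geometric decay and Hölder source sets, adaptive rates necessarily contain a logarithmic factor [13]. The results closest to ours in generality are those of Jahn [5, 6], whose modified discrepancy principle allows arbitrary singular values and noise with only a finite variance. Those results hold in probability, and mean square rates are left open in [5] even for Gaussian noise.

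*Overview of main contributions.* We assume that the $\xi_i$ are independent and identically distributed with mean zero and variance one. The lower bound may be $\sigma_{k+1}$, or the bound of [11] capped at $\sqrt{5/4}\,\sigma_{k+1}$.

- Theorem 3.1 bounds the mean squared error of (1) by the best sum of a variance term and a bias term. The variance term is multiplied by a Picard constant of $\mathbf x$. The remaining constant depends only on $k_0$ and the noise distribution.
- Theorem 3.2 shows that for $\mathbf x\ne0$ the rule converges in mean square if and only if one of $x_1,\dots,x_{k_0}$ is nonzero. No Picard condition is needed.
- Theorems 3.1 and 3.3 together show that the bound $\theta\sigma_{k+1}$ gives finite mean squared error for all operators and all such noise distributions if and only if $\theta\le1$.
- Proposition 2.2 shows that adding the tolerance test can destroy this stability, even for Gaussian noise.

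We know of no earlier oracle inequality in expectation, sequential or not, that allows both arbitrary singular values and noise with only two moments. There are two costs in comparison with [5, 6, 9]. Our rates require a Picard condition, and they do not improve beyond source conditions of order $\nu=1$. The second restriction also applies to Tikhonov regularization in [8].

Section 2 introduces the decay models and the Picard condition, and examines the tolerance test. Section 3 contains the main results. In Section 4 we state the algorithm and obtain its rates for the standard decay models, and Section 5 concludes.

## 2. Motivating Results

### 2.1. Degree of Ill-Posedness

The general theory needs no decay assumption. For examples we use the models adopted in [11], with $r=\infty$:
$$\sigma_i=i^{-\tau},\ \ \tau>0\quad\text{(polynomial)},\qquad\qquad \sigma_i=\tau^{1-i},\ \ \tau>1\quad\text{(geometric)}.\tag{2}$$
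The first covers mildly and moderately ill-posed problems, and the second severely ill-posed problems. Throughout we write
$$w_i=\sigma_i^{-2},\qquad y_i=\frac{s_i^2}{\sigma^2},\qquad W_k=\sum_{i=1}^kw_i,\qquad Z_k=\sum_{i=1}^kw_i\xi_i^2,$$
with $W_k=Z_k=0$ for $k\le0$. The $w_i$ are nondecreasing, $w_1=1$, and $\sigma^2W_k$ is the variance of the unfiltered $k$-term TSVD solution. The error will be compared with
$$R_m=\sigma^2W_m+B_m,\qquad B_m=\sum_{i=1}^r\min\Big(1,\frac{\sigma_m^2}{\sigma_i^2}\Big)x_i^2\quad(m<r),\tag{3}$$
where $B_r=0$ if $r<\infty$. The bias term $B_m$ is nonincreasing in $m$, has infimum zero, and is at least $\sum_{i>m}x_i^2$.

### 2.2. The Discrete Picard Condition

The discrete Picard condition [4] asks that the $|x_i|$ do not grow on average. To quantify it, put
$$P_k=\sum_{i=1}^kw_ix_i^2,$$
so that $P_k/W_k$ is a weighted mean of $x_1^2,\dots,x_k^2$. For finite $m$ with $k_0\le m\le r$, let $L_m\ge0$ be the smallest constant such that
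$$\sum_{i=k+1}^mx_i^2\le L_m\Big(m-k+\frac{W_k}{w_{k+1}}\Big)\frac{P_k}{W_k},\qquad k_0\le k<m,\tag{4}$$
and let $L_m=\infty$ if there is none. We say that the *averaged Picard condition* holds if $L=\sup_mL_m<\infty$. Conditions that control the tail of a solution by its leading part are also used for heuristic parameter choice [7], and a self-similarity condition plays a related role in [2].

**Proposition 2.1.** *The averaged Picard condition holds in each of the following cases.*

*(a) If $x_j^2\le\Lambda x_i^2$ whenever $j>i$, then $L\le\Lambda$.*

*(b) Suppose that $\sigma_i/\sigma_{i+1}\le Q$ for $i<r$ and that, for each $j$, every set of $k_0$ consecutive indices below $j$ contains an $i$ with $x_j^2\le\Lambda x_i^2$. Then $L\le2k_0Q^{2k_0}\Lambda$.*

*(c) If $P_r<\infty$ and $P_{k_0}>0$, then $L\le P_r/P_{k_0}$.*

*Proof.* In case (a), $x_j^2\le\Lambda P_k/W_k$ for every $j>k$.

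In case (b), divide $\{1,\dots,k\}$ into blocks of length $k_0$, starting from the right. The complete blocks carry at least half of $W_k$, and each index carries at least the fraction $1/(k_0Q^{2k_0})$ of the weight of its block. Hence $x_j^2\le2k_0Q^{2k_0}\Lambda P_k/W_k$ for $j>k$.

In case (c), $\sum_{i>k}x_i^2\le P_r/w_{k+1}\le(P_r/P_{k_0})P_k/w_{k+1}$. ∎

### 2.3. Regularization Parameter Estimation

We need two identities. The first is the derivative formula of [11], combined with $\phi_i=\alpha^2w_i\gamma_i$:
$$U_k'(\alpha)=\frac{4\sigma^2}{\alpha}\sum_{i=1}^k\phi_i\gamma_i(\phi_iy_i-1)=4\sigma^2\alpha\sum_{i=1}^kw_i\gamma_i^2(\phi_iy_i-1).\tag{5}$$
The second follows from $1/\phi_i(\alpha)=1+\sigma_i^2/\alpha^2$. For $0<a<\alpha\le\infty$,
$$U_k(\alpha)-U_k(a)=\sigma^2(a^{-2}-\alpha^{-2})\sum_{i=1}^kd_i,\qquad d_i=\sigma_i^2\phi_i(\alpha)\phi_i(a)\big[(\phi_i(\alpha)+\phi_i(a))y_i-2\big].\tag{6}$$

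The next result shows why waiting for the parameter to stabilize is unsafe. A run of moderately large noise coefficients keeps the parameter moving, and the resulting error outweighs the small probability of the run. We do not claim that the restriction on $\tau$ is sharp.

**Proposition 2.2.** *Let the $\xi_i$ be independent standard normal variables and let $\sigma_i=\tau^{1-i}$ with $\tau\ge5$. Fix $\mathbf x$ and $\sigma>0$. Run Algorithm 1 of [11] with search interval $[\sigma_{k+1}/\sqrt{1-\sigma_{k+1}^2},1]$, tolerance $\delta<2/3$, and any initial index, step and window length. Let $k_{\max}=n$ lie on its grid of indices. Then the mean squared error of the resulting solution is at least*
$$c\,(\tau^2/24)^n-\|\mathbf x\|^2,$$
*where $c>0$ is independent of $n$. The same holds for the UPRE solution with the fixed number $n$ of terms.*

*Proof.* Consider the event that $4\le y_i\le10$ for all $i\le n$. The individual probabilities are positive and tend to $\mathbb P(4\le\xi_1^2\le10)>0.043>1/24$. The event therefore has probability at least $c'24^{-n}$, with $c'>0$. We show that on this event, for $k\le n$, every minimizer of $U_k$ over an interval containing $\sigma_k$ lies in $[\sigma_k/3,\sigma_k]$.

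If $0<\alpha<\sigma_k/3$, then every $\phi_i<1/10$, so $U_k'(\alpha)<0$.

If $\sigma_k\le\alpha\le\sqrt2\sigma_k$, the last term of the first sum in (5) is at least $2/9$. The other terms total at least $-\sum_{i<k}\alpha^2w_i\ge-1/12$, so $U_k'(\alpha)>0$.

If $\alpha\ge\sqrt2\sigma_k$, let $g(t)=4t^2-2t$. Since $y_i\ge4$ and $g(\phi_i(\sigma_k))\le0$,
$$\sigma^{-2}\big(U_k(\alpha)-U_k(\sigma_k)\big)\ge\sum_{i=1}^kg(\phi_i(\alpha)).$$
The term $i=k$ is at least $4/9$. A term is negative only if $\sigma_i>\alpha$. The last negative term is at least $-1/4$, and the earlier ones, each at least $-2\alpha^2w_i$, total at least $-1/12$. The sum is thus positive, which proves the claim.

On this event every relative change computed by the algorithm is at least $\tau/3-1\ge2/3$. Its lower bound is at most $\sigma_k/\sqrt{24}$ and is never active. It therefore ends at $k=n$ with $\gamma_n\ge1/2$, and the squared norm of the computed solution is at least $\sigma^2\tau^{2n-2}$. Now use $\|\mathbf z-\mathbf x\|^2\ge\frac12\|\mathbf z\|^2-\|\mathbf x\|^2$. ∎

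## 3. Theoretical Results

The analysis of (1) separates the steps at which the bound is active from the step at which it is not. The former limit the propagated noise, and the latter limits the bias. We make two assumptions.

**Assumption 1 (Noise in Coefficients).** *The $\xi_i$ are independent and have a common distribution $F$ with mean zero and variance one.*

**Assumption 2 (Lower Bound).** *The sequence $\{a_k\}_{k\ge0}$ is deterministic and nonincreasing, and for some $0<\theta\le1$,*
$$\theta\sigma_{k+1}\le a_k\le\frac{\sigma_{k+1}}{\sqrt{1-\min(\sigma_{k+1}^2,1/5)}}.$$

Assumption 1 holds for Gaussian white noise. The right side in Assumption 2 is an admissible choice of $a_k$, and it equals the bound of [11] once $\sigma_{k+1}^2\le1/5$. The value $a_0$ is used only in a proof. For $k<r$, Assumption 2 implies
$$a_k^2\le\tfrac54\sigma_{k+1}^2,\qquad a_k^{-2}\ge w_{k+1}-1.\tag{7}$$

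### 3.1. Propagated Noise at the Stopping Index

**Proposition 3.1.** *Suppose that Assumption 2 holds, $1\le k<r$ and $\alpha_k=a_k$. Then for every $\eta>0$,*
$$a_k^{-2}+w_k+\tfrac43W_{k-1}\le(1+\eta)Z_k+12(1+\eta^{-1})\frac{B_k}{\sigma^2}.\tag{8}$$

*Proof.* Evaluate all filter factors at $a_k$. By (7), $\gamma_i\ge4/9$ for $i\le k$. Put
$$h_i=\phi_i\gamma_i^2=a_k^2w_i\gamma_i^3\le\tfrac4{27},$$
and let $h_j$ be the largest of $h_1,\dots,h_k$. Since the minimum is at the left end point, $U_k'(a_k)\ge0$, and (5) gives
$$\sum_{i=1}^k\frac{w_i\gamma_i^2}{h_j}\le\sum_{i=1}^k\frac{h_i}{h_j}w_iy_i .$$
On the left, the term $i=j$ equals $w_j/\phi_j=a_k^{-2}+w_j$. Every other term is at least $\frac{16}{81}\cdot\frac{27}4w_i=\frac43w_i$. Because $w_j\le w_k$, the sum is at least the left side of (8).

On the right, use
$$w_iy_i\le(1+\eta)w_i\xi_i^2+(1+\eta^{-1})x_i^2/\sigma^2.$$
For the noise terms we bound $h_i/h_j$ by $1$. For the signal terms we use $h_i/h_j\le h_i/h_k\le(9/4)^3w_i/w_k\le12w_i/w_k$. ∎

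When $a_k=\sigma_{k+1}$ and $\mathbf x=0$, inequality (8) says that the rule continues only if the noise $Z_k$ already accumulated is at least $W_{k+1}+\frac13W_{k-1}$. On the other hand, $Z$ and $W$ have the same mean at any stopping time. This is Wald's identity, which was used for the sequential TSVD in [1]. The surplus $\frac13W_{k-1}$ can be arbitrarily small compared with $W_{k+1}$, and the next proof shows that it is nevertheless enough.

**Proposition 3.2.** *Under Assumptions 1 and 2, $T$ is finite almost surely, and for every finite $m$ with $k_0\le m\le r$,*
$$\sigma^2E(Z_T)=\sigma^2E(W_T)\le CR_m.\tag{9}$$
*Here $C$ depends only on $F$. If $a_k=\theta\sigma_{k+1}$ with $\theta<1$, then $C$ may instead be chosen to depend only on $\theta$.*

*Proof.* Put $H_\eta=12(1+\eta^{-1})R_m/\sigma^2$. For every integer $k<T$,
$$W_{k+1}+\tfrac13W_{k-1}\le(1+\eta)Z_k+H_\eta.\tag{10}$$
Indeed, for $k<m$ the left side is at most $\frac43W_m$. For $m\le k<T$ the bound is active, and (10) follows from (7), (8), $B_k\le B_m$ and $1\le W_m$.

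Fix $n\ge1$, let $S=\min(T,n)$, and let $e_j=E(W_{S-j})<\infty$ for $j=0,1,2$. The event $\{S\ge i\}$ is independent of $\xi_i$. Hence for any nonnegative function $f$,
$$E\Big(\sum_{i\le S}w_if(\xi_i)\Big)=e_0\,E(f(\xi_1)).$$
Let $\epsilon(M)=E((\xi_1^2-M)_+)$, which tends to zero as $M\to\infty$. Since $\xi_i^2\le M+(\xi_i^2-M)_+$, we obtain
$$E(Z_S)=e_0,\qquad E(Z_{S-j})\le Me_j+\epsilon(M)e_0.\tag{11}$$

Choose $M_1\ge1$ with $\epsilon(M_1)\le1/4$, and then $M_2\ge1$ with $\epsilon(M_2)\le1/(16M_1)$. Apply (10) with $\eta=1$, first at $k=S-1$ and then at $k=S-2$. By (11),
$$e_0\le2M_1e_1+\frac{e_0}2+H_1,\qquad e_1\le2M_2e_2+\frac{e_0}{8M_1}+H_1 .$$
Eliminating $e_1$ gives
$$e_0\le16M_1M_2e_2+(8M_1+4)H_1.\tag{12}$$
Next apply (10) at $k=S-1$ with general $\eta$, keeping the surplus. Since $Z_{S-1}\le Z_S$, we have $e_0+e_2/3\le(1+\eta)e_0+H_\eta$, that is,
$$e_2\le3\eta e_0+3H_\eta .$$
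Taking $\eta=1/(96M_1M_2)$ and substituting in (12) yields
$$e_0\le96M_1M_2H_\eta+(16M_1+8)H_1.$$
Monotone convergence as $n\to\infty$ proves (9). Since $W_k\ge k$, it follows that $T$ is finite almost surely.

Finally let $a_k=\theta\sigma_{k+1}$ with $\theta<1$, and put $\kappa=\min\{4/3,(1+\theta^{-2})/2\}>1$. Because $w_{k+1}\ge w_k$, the left side of (8) is at least $\kappa W_{k+1}$. Thus (10) holds with $\kappa W_{k+1}$ on its left, and $\kappa e_0\le(1+\eta)e_0+H_\eta$. Take $\eta=(\kappa-1)/2$. ∎

### 3.2. Reconstruction Error and Convergence

When the bound becomes inactive, the global minimizer could jump to a much larger value. The next result shows that it cannot then filter out much. It holds for every realization of the data.

**Proposition 3.3.** *Suppose that Assumption 2 holds and $T<\infty$. Then*
$$\sum_{i=1}^T\phi_i(\alpha_T)w_iy_i\le C_0W_T,\qquad C_0=16k_0\theta^{-6}.\tag{13}$$

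*Proof.* If $\alpha_T=0$ the left side vanishes. Otherwise $\alpha_T>a_T$. Let $J=\{1\le j\le T:a_{j-1}<\alpha_T\}$. This set is either empty or of the form $\{j_0,\dots,T\}$.

Suppose first that some $i\le T$ is not in $J$. For each such $i$, (7) gives $\alpha_T^2\le\frac54\sigma_i^2$, and so $\gamma_i(\alpha_T)\ge4/9$. In particular $\alpha_T$ is finite and $U_T'(\alpha_T)=0$. By (5), with all filter factors evaluated at $\alpha_T$,
$$\frac{16}{81}\sum_{i\le T,\ i\notin J}\phi_iw_iy_i\le\sum_{i\le T}w_i\gamma_i^2\phi_iy_i=\sum_{i\le T}w_i\gamma_i^2\le W_T .$$
These indices therefore contribute at most $6W_T$ to (13).

Now let $j\in J$, and use (6) with $a=a_{j-1}$ and $\alpha=\alpha_T$. Since $a\ge a_T$, the minimality of $\alpha_T$ gives $\sum_{i\le T}d_i\le0$. If $j>k_0$, the bound was active at step $j-1$. Then $a$ minimizes $U_{j-1}$ on $[a,\infty]$, and $\sum_{i<j}d_i\ge0$. If $j\le k_0$, we use instead $d_i\ge-2\sigma_i^2\phi_i(a)\ge-2a^2\ge-\frac52\sigma_j^2$. In both cases
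$$\sum_{i=j}^Td_i\le\tfrac52(k_0-1)\sigma_j^2 .$$
For $i\ge j$ we have $\phi_i(\alpha)\ge\phi_i(a)\ge\theta^2/2$, and hence $d_i\ge\sigma_i^2(\theta^6y_i/4-2)$. Consequently
$$\sum_{i=j}^T\sigma_i^2\big(y_i-10k_0\theta^{-6}\big)\le0,\qquad j\in J.$$
Multiply this inequality by $w_{j_0}^2$ for $j=j_0$, and by $w_j^2-w_{j-1}^2\ge0$ for $j>j_0$. Adding gives $\sum_{i\in J}w_iy_i\le10k_0\theta^{-6}W_T$, and (13) follows. ∎

**Corollary 3.1.** *Under the assumptions of Proposition 3.3,*
$$\|\hat{\mathbf x}-\mathbf x\|^2\le2\sigma^2Z_T+2C_0\sigma^2W_T+\sum_{i>T}x_i^2.\tag{14}$$
*If $T<r$, then also*
$$\sum_{i=1}^Tw_i^2y_i\le C_1w_{T+1}W_T,\qquad C_1=2C_0\theta^{-2}.\tag{15}$$

*Proof.* For $i\le T$, the $i$th coefficient of $\hat{\mathbf x}-\mathbf x$ is $(\sigma\xi_i-\phi_is_i)/\sigma_i$. Thus (14) follows from (13) and $\phi_i^2\le\phi_i$. If $T<r$, then $\alpha_T>\theta\sigma_{T+1}$, so that $\phi_i(\alpha_T)\ge\theta^2w_i/(2w_{T+1})$ for $i\le T$. This gives (15). ∎

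It remains to bound the part of the solution that is lost by stopping early. We use the Hájek–Rényi inequality [3]. If $N_k=X_1+\dots+X_k$ has independent centered terms of finite variance, and $0<b_p\le\dots\le b_n$, then
$$\mathbb P\Big(\max_{p\le k\le n}\frac{|N_k|}{b_k}\ge1\Big)\le\frac{\operatorname{Var}(N_p)}{b_p^2}+\sum_{k=p+1}^n\frac{\operatorname{Var}(X_k)}{b_k^2}.\tag{16}$$

**Proposition 3.4.** *Under Assumptions 1 and 2, for every finite $m$ with $k_0\le m\le r$,*
$$E\Big(\sum_{T<i\le m}x_i^2\Big)\le(2C_1+512)L_m\sigma^2W_m .$$

*Proof.* We may assume that $L_m<\infty$. Write $D_k=\sum_{k<i\le m}x_i^2$ and $N_k=\sigma\sum_{i\le k}w_i^{3/2}x_i\xi_i$. The $i$th term of $N_k$ has variance $\sigma^2w_i^2(P_i-P_{i-1})$, and
$$\sigma^2\sum_{i\le k}w_i^2y_i\ge P_k+2N_k .$$
Call $k$ *exceptional* if $|N_k|>P_k/4$. This is possible only if $P_k>0$.

Suppose that $T=k<m$ is not exceptional. Then (15) gives $P_k/W_k\le2C_1\sigma^2w_{k+1}$, and (4) gives
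$$D_k\le2C_1L_m\sigma^2\big((m-k)w_{k+1}+W_k\big)\le2C_1L_m\sigma^2W_m .$$

To treat exceptional indices, consider the integer intervals
$$G_j=\{k:\ k_0\le k<m,\ P_k>0,\ 2^j\le w_k<2^{j+1}\},\qquad j\ge0.$$
Let $p=p_j$ be the first element of a nonempty $G_j$. By (16) with $b_k=P_k/4$, the probability that $G_j$ contains an exceptional index is at most
$$64\sigma^2w_p^2\Big(\frac1{P_p}+\sum_{k\in G_j,\ k>p}\frac{P_k-P_{k-1}}{P_k^2}\Big)\le\frac{128\sigma^2w_p^2}{P_p}.$$
On $G_j$ we have $D_k\le D_p$. By (4), the exceptional indices in $G_j$ therefore contribute to $E(D_T)$ at most
$$128L_m\sigma^2\Big(m-p+\frac{W_p}{w_{p+1}}\Big)\frac{w_p^2}{W_p}\le128L_m\sigma^2(m-p+1)w_p .$$
The $w_{p_j}$ lie in distinct dyadic intervals, so that
$$\sum_j(m-p_j+1)w_{p_j}=\sum_{i\le m}\ \sum_{j:\,p_j\le i}w_{p_j}\le4W_m .$$
Adding the two contributions completes the proof. ∎

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. For every $A$, $\mathbf x$ and $\sigma>0$, the rule (1) satisfies*
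$$E\big(\|\hat{\mathbf x}-\mathbf x\|^2\big)\le C\inf_{m}\big\{(1+L_m)\sigma^2W_m+B_m\big\},\tag{17}$$
*where the infimum is over finite $m$ with $k_0\le m\le r$, and $C$ depends only on $F$, $\theta$ and $k_0$. If $a_k=\theta\sigma_{k+1}$ with $\theta<1$, then $C$ may be chosen independently of $F$.*

*Proof.* Take expectations in (14). Proposition 3.2 bounds the first two terms. The last term is at most $\sum_{T<i\le m}x_i^2+B_m$, to which Proposition 3.4 applies. ∎

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and fix $A$, $F$, $k_0$ and $\mathbf x$. Then $E(\|\hat{\mathbf x}-\mathbf x\|^2)\to0$ as $\sigma\to0$ if and only if either $\mathbf x=0$ or $x_i\ne0$ for some $i\le k_0$.*

*Proof.* By (9) and (14), for each fixed $m$,
$$E\big(\|\hat{\mathbf x}-\mathbf x\|^2\big)\le C(\sigma^2W_m+B_m)+\|\mathbf x\|^2\,\mathbb P(T<m).$$
This settles the case $\mathbf x=0$. Suppose that $x_i\ne0$ for some $i\le k_0$. Then $y_i\to\infty$ in probability as $\sigma\to0$, whereas (15) shows that $T<m$ implies $y_i\le C_1w_mW_m$. Hence $\mathbb P(T<m)\to0$. The limit superior of the mean squared error is therefore at most $C\inf_mB_m=0$.

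Conversely, suppose that $x_1=\dots=x_{k_0}=0$ and $\mathbf x\ne0$. The event that $\xi_i^2\le1$ for all $i\le k_0$ has a positive probability which is independent of $\sigma$. On this event $U_{k_0}$ is strictly decreasing by (5). Thus $\alpha_{k_0}=\infty$ and $\hat{\mathbf x}=0$. ∎

### 3.3. Sharpness of the Lower Bound

For $K>1$, let $F_K$ be the distribution which gives probability $1/(2K)$ to each of $\pm\sqrt K$, and the remaining probability to $0$. It is bounded and symmetric, with variance one.

**Theorem 3.3.** *Use (1) with $a_k=\theta\sigma_{k+1}$ and independent noise coefficients of distribution $F_K$.*

*(a) For every $\theta>1$ there are $K$ and $\tau>1$ such that, for $\sigma_i=\tau^{1-i}$, we have $E(\|\hat{\mathbf x}-\mathbf x\|^2)=\infty$ for all $\mathbf x$, $\sigma>0$ and $k_0$. This holds however $\hat{\mathbf x}$ is defined when $T=\infty$.*

*(b) Let $\theta=1$, $k_0=1$, $\mathbf x=0$, $K\ge42$ and $\sigma_i^2=(K-18)^{1-i}$. Then $E(\|\hat{\mathbf x}\|^2)\ge K\sigma^2/80$, while the infimum in (17) equals $\sigma^2$. Thus for $\theta=1$ the constant in (17) must depend on $F$.*

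*Proof.* For $\theta\ge1$, let
$$q=\theta^2(K-2)-2(1+\theta^2)^3,\qquad \sigma_i^2=q^{1-i}.$$
Take $K\ge42$ so large that $q>2$ and $q^2\ge2\theta^4(K+1)$, and also $q\ge K$ if $\theta>1$. For $\theta=1$ we have $q=K-18$, and every $K\ge42$ will do. Below we write $u_i=\alpha^2w_i$, so that $u_{i+1}=qu_i$.

Since $\sigma_ix_i\to0$ and the noise is bounded, there is a deterministic $n_0\ge0$ such that $|y_i-\xi_i^2|\le1$ for $i>n_0$. For $k>n_0$, let $\Omega_k$ be the event that
$$\xi_i^2=K\ \ (i<k),\qquad x_i\xi_i\ge0\ \ (i\le n_0),\qquad \xi_k=0.$$
These events are disjoint, and $\mathbb P(\Omega_k)\ge2^{-n_0}K^{1-k}(1-1/K)$. There is a $k_1\ge\max(k_0,n_0+1,2)$ such that, for $k\ge k_1$, on $\Omega_k$,
$$K-1\le y_i\le(K+1)2^{k-1-i}\quad(i<k),\qquad y_k\le1.\tag{18}$$
In case (b) we may take $n_0=0$ and $k_1=2$. We draw three conclusions from (18).

*The bound is active at every step $n<k$.* For finite $\alpha\ge a_n$, formula (5) reads
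$$\frac{\alpha}{4\sigma^2}U_n'(\alpha)=\sum_{i=1}^n\frac{u_i\big((y_i-1)u_i-1\big)}{(1+u_i)^3}.$$
Since $u_n\ge\theta^2/q$, there is a first index $j\le n$ with $u_j\ge\theta^2/q$. For $j\le i\le n$,
$$(y_i-1)u_i-1\ge\frac{(K-2)\theta^2}q-1=\frac{2(1+\theta^2)^3}q>0.$$
If $j=1$, the sum is positive. If $j>1$, then $u_j<\theta^2$, so term $j$ is at least $2u_j/q$. The earlier terms total at least $-\sum_{i<j}u_i\ge-u_j/(q-1)$, and the sum is again positive. Hence $\alpha_n=a_n$.

*The bound is inactive at step $k$.* For $i<k$, (18) gives $\phi_i(a_k)y_i\le\theta^2(K+1)/q^2<1$. Also $\phi_k(a_k)y_k<1$. Thus $U_k'(a_k)<0$ and $T=k$.

*The parameter satisfies $\alpha_k<\sigma_{k-1}$.* Let
$$V(\alpha)=\sigma^{-2}U_k(\alpha)-2k=\sum_{i\le k}(\phi_i^2y_i-2\phi_i).$$
At the feasible point $a_{k-1}$,
$$V(a_{k-1})\le1+\theta^4(K+1)\sum_{l\ge1}2^{l-1}q^{-2l}\le2 .$$
For $\alpha\ge\sigma_{k-1}$, term $k-1$ of $V$ is at least $(K-1)/4-2$, and term $k$ is at least $-2$. An earlier term is negative only if $u_i<1$, and is then at least $-2u_i$. Such terms total at least $-4$. Hence $V(\alpha)\ge(K-1)/4-8>2$, and $\alpha$ is not a minimizer.

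On $\Omega_k$ we therefore have $\gamma_{k-1}(\alpha_T)\ge1/2$ and $\|\hat{\mathbf x}\|^2\ge\frac14\sigma^2(K-1)q^{k-2}$. Summing over $k$,
$$E\big(\|\hat{\mathbf x}\|^2\big)\ge2^{-n_0}\frac{\sigma^2}4\Big(1-\frac1K\Big)^2\sum_{k\ge k_1}\Big(\frac qK\Big)^{k-2}.$$
In case (a) the series diverges. In case (b) it equals $K/18$, which gives the stated bound. ∎

**Remark 3.1.** The bound of [11] is slightly larger than the critical value $\sigma_{k+1}$. It is still admissible because it lowers $a_k^{-2}$ only by the additive constant in (7), which is absorbed in (10). A fixed factor $\theta>1$ cannot be absorbed.

**Remark 3.2.** The rule never sees the coefficients $s_i$ with $i>T$, so it cannot detect a component of $\mathbf x$ which follows a long enough run of small coefficients. This is the reason for the factor $L_m$ in (17). For the unfiltered TSVD, [1, Corollary 2.2] shows that no stopping rule based only on $s_1,\dots,s_k$ can adapt over full Sobolev ellipsoids.

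## 4. Practical Application

We now state the rule as an algorithm and evaluate (17) for the models (2). The evaluation is analytic, and no simulations are reported.

### 4.1. Algorithm

> **Algorithm 1: Truncation at the First Inactive Bound**
>
> **Input:** data $\mathbf b$, noise variance $\sigma^2$, initial index $k_0$, and a routine which supplies singular triplets in order.
>
> 1. Set $k=k_0$.
> 2. Find the smallest global minimizer $\alpha_k$ of $U_k$ on $[\sigma_{k+1},\infty]$.
> 3. If $\alpha_k=\sigma_{k+1}$ and $k<r$, increase $k$ by one and return to step 2.
>
> **Output:** $T=k$, $\alpha_T$ and $\hat{\mathbf x}=\mathbf x_T(\alpha_T)$.

In comparison with [11], there is no tolerance, window, maximal index or upper bound on $\alpha$, and the step is one. The minimization must be global, since Proposition 3.3 uses this.

**Remark 4.1 (Cost).** The algorithm needs $T$ singular triplets and one further singular value. Since $W_k/k$ is nondecreasing, $T\le m+mW_T/W_m$. By (9), $E(T)\le Cm$ for every $m\ge k_0$ at which $B_m\le\sigma^2W_m$, with $C$ depending only on $F$.

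**Remark 4.2 (Parameter $k_0$).** By Theorem 3.2, $k_0=1$ gives convergence whenever $x_1\ne0$. A larger value is needed when, for example, symmetry forces $x_1$ to vanish. Proposition 2.1(b) allows for such regularly occurring zeros.

### 4.2. Verification for the Decay Models

In this section Assumptions 1 and 2 hold, and the singular values follow (2). Constants may depend on $F$, $\theta$, $k_0$, $\tau$, $\nu$ and $\Lambda$, but not on $\sigma$ or otherwise on $\mathbf x$.

**Corollary 4.1.** *Let $0<\nu\le1$ and $\Lambda\ge1$. Uniformly over all $\mathbf x$ with $\sum_i\sigma_i^{-2\nu}x_i^2\le1$ and $L\le\Lambda$, and for $0<\sigma\le1$,*
$$E\big(\|\hat{\mathbf x}-\mathbf x\|^2\big)\le C\begin{cases}\sigma^{4\nu\tau/(2\nu\tau+2\tau+1)}&\text{for polynomial decay,}\\[2pt] \sigma^{2\nu/(1+\nu)}&\text{for geometric decay.}\end{cases}$$
*For Gaussian noise, no estimator has a smaller order of maximal risk on this class, even if it knows $\nu$.*

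*Proof.* Since $\min(1,t)\le t^\nu$, we have $B_m\le\sigma_m^{2\nu}$. For polynomial decay, $W_m\le m^{2\tau+1}$, and we choose $m\ge k_0$ with $m\asymp\sigma^{-2/(2\nu\tau+2\tau+1)}$. For geometric decay, $W_m\le w_m/(1-\tau^{-2})$, and we choose $m\ge k_0$ with $\sigma_m^{1+\nu}\asymp\sigma$. In both cases (17) gives the bound $C\sigma_m^{2\nu}$, which is the stated rate.

The lower bound is the standard hypercube argument. With the same $m$, let $x_i=\pm h$ for $i\le m$ and $x_i=0$ otherwise, where $h^{-2}=\sum_{i\le m}\sigma_i^{-2\nu}$. These solutions belong to the class by Proposition 2.1(a). For independent uniform signs, any estimator has expected squared error at least $h^2\Phi(-h\sigma_i/\sigma)$ in coordinate $i$, where $\Phi$ is the standard normal distribution function. For polynomial decay, $h^2\asymp\sigma_m^{2\nu}/m$, and $h\sigma_i/\sigma$ is bounded for $m/2\le i\le m$. For geometric decay, $h^2\asymp\sigma_m^{2\nu}$, and $h\sigma_m/\sigma$ is bounded. In both cases the maximal risk is at least $c\sigma_m^{2\nu}$. ∎

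There is no conflict with the logarithmic cost of adaptation in [13], which concerns full source sets. Corollary 4.1 shows that for $\nu\le1$ the averaged Picard condition removes this cost.

The last result covers the model $x_i^2=\sigma_i^{2\nu}$, $0<\nu<1$, used in [11], whenever this sequence is summable. It compares $\hat{\mathbf x}$ with every deterministic filter, and in particular with the best fixed pair $(k,\alpha)$.

**Corollary 4.2.** *Let $k_0=1$, $0<\nu<1$ and $\Lambda\ge1$. Suppose that*
$$\Lambda^{-1}(\sigma_j/\sigma_i)^{2\nu}x_i^2\le x_j^2\le\Lambda x_i^2\qquad\text{for } i\le j.$$
*Then, with the infimum taken over all deterministic sequences $\{f_i\}$,*
$$E\big(\|\hat{\mathbf x}-\mathbf x\|^2\big)\le C\Big(\sigma^2+\inf_{f}E\Big\|\sum_if_i\frac{s_i}{\sigma_i}\mathbf v_i-\mathbf x\Big\|^2\Big).$$

*Proof.* Minimizing in each coordinate shows that the infimum is at least $I/2$, where $I=\sum_i\min(x_i^2,\sigma^2w_i)$. Let $m$ be the first index with $x_m^2\le\sigma^2w_m$. Then $\sigma^2W_{m-1}\le I$. The ratios $w_{i+1}/w_i$ are bounded, and so $\sigma^2W_m\le C(\sigma^2+I)$.

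For $i>m$ we have $x_i^2\le\Lambda\sigma^2w_i$, and hence $\sum_{i>m}x_i^2\le\Lambda I$. The remaining part of $B_m$ satisfies
$$\sum_{i\le m}\frac{w_i}{w_m}x_i^2\le\Lambda\sigma^2w_m\sum_{i\le m}\Big(\frac{w_i}{w_m}\Big)^{1-\nu}\le C\sigma^2W_m .$$
Here the last sum is bounded for geometric decay, and is at most $m\le(2\tau+1)W_m/w_m$ for polynomial decay. Since $L\le\Lambda$ by Proposition 2.1(a), the result follows from (17). ∎

## 5. Conclusions

The lower bound introduced in [11] to safeguard the minimization of the UPRE function also determines where to truncate. For independent, identically distributed noise coefficients of finite variance, stopping at the first inactive bound controls the propagated noise for every compact operator. The method converges in mean square whenever the initial subspace contains a nonzero component of the solution. Under an averaged Picard condition it attains the Gaussian minimax rates for $0<\nu\le1$, for both polynomial and geometric decay. No larger constant multiple of $\sigma_{k+1}$ is stable for all such noise distributions, and requiring the parameter to stabilize as well can make the mean squared error unbounded.

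The constants in our estimates are large and have not been optimized. We have not determined the largest admissible $\theta$ when the noise is known to be Gaussian. The proofs also use exact singular triplets, and the extension to Ritz or randomized approximations remains open.
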